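\documentclass[11pt]{article}
\usepackage[letterpaper,top=2.2cm,bottom=2.2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Restricted Isometry Bounds for Quantized\\ Tensor Trains with Sparse Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
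Consider binary tensors of order $d$ that have tensor-train (TT) rank at most $r$ and are sums of $k$ components, each involving at most $s$ modes. Shao proved that $\mathcal O(k2^s dr^2\log(drk2^s))$ random Walsh--Hadamard measurements give the restricted isometry property on this class. We show that
\[
\mathcal O\Bigl(k2^s\Bigl[\Bigl(1+\frac{s^2}{s+\log^2k}\Bigr)\log d+s^2\log^2(2s)\Bigr]\Bigr)
\]
measurements suffice, for every rank and with an absolute constant. We prove a matching lower bound when $d$ is large, $ks\le\sqrt d$, $s^2\log^2(2s)\le\log d$ and $r\ge k$. In this range the threshold has order $k2^ss\log d$ as long as $\log k\le\sqrt s$, and order $k2^s\log d$ once $\log k\ge s$. The latter is smaller, by a factor of order $s$, than the number of rows that any matrix needs for unstructured vectors with the same sparsity and interaction order.
\end{abstract}

\section{Introduction}

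Compressed sensing asks how many linear measurements are needed to determine a structured signal stably. For a signal of length $N=2^d$, reshaped into a $d$-way binary tensor, a natural structure is a quantized tensor train (QTT) representation of low rank. Shao~\cite{shao} combined this with sparse low-order interactions. The class $\LC_k(s)$ consists of the sums of $k$ components that each involve at most $s$ modes, and $\M_{r,s,k}$ consists of its members of TT rank at most $r$. Such tensors have at most
\[
q\coloneqq k2^s
\]
nonzero entries.

Let $\A$ sample $m$ independent uniform rows of the Walsh--Hadamard matrix, scaled to have entries $\pm m^{-1/2}$. The restricted isometry property (RIP) on a class is the statement that
\begin{equation}\label{eq:rip}
\bigl|\|\A(\X)\|_2^2-\|\X\|_F^2\bigr|\le\eps\|\X\|_F^2
\end{equation}
for all its members. The main theorem of~\cite{shao} gives the RIP on $\M_{r,s,k}$, at fixed accuracy and confidence, from $\mathcal O(qdr^2\log(drq))$ measurements. That paper observes a milder dependence on $d$, $s$ and $k$ in experiments and proposes sharpening the bound. We show that the dependence on $d$ is logarithmic, and that the coefficient of $q\log d$ is governed by
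\[
\rho=\rho(k,s)\coloneqq1+\frac{s^2}{s+\log^2k}\asymp
\begin{cases}
s,&\log k\le\sqrt s,\\
s^2/\log^2k,&\sqrt s\le\log k\le s,\\
1,&\log k\ge s.
\end{cases}
\]
Two bodies of earlier work bear on this question.

\paragraph{Subsampled orthonormal systems.}
Following Rudelson and Vershynin~\cite{rv} and Bourgain~\cite{bourgain}, Haviv and Regev~\cite{hr} proved that $\mathcal O(q\log^2q\log N)$ rows give the RIP on all $q$-sparse vectors. The version of Brugiapaglia, Dirksen, Jung and Rauhut~\cite{bdjr} allows $N$ to be replaced by the number $D_s=\sum_{i\le s}\binom di$ of relevant columns. Recently Burstein, Iosevich and Krause~\cite{bik} obtained $\mathcal O(q\log(2q)\log(2eN/q))$, which matches the lower bound of~\cite{bllmr} for Walsh matrices. Junge and Lee~\cite{jl} treat general sparsity models through type constants, with polylogarithmic losses.

The closest precedent for our method is~\cite{bik}. We take from it the idea of correcting a single predictor across decreasing amplitude levels, charging all corrections to one potential, and counting the correction records. We use a different potential, and we need further arguments to make the records cheaper. We also use the classical passage from martingale inequalities to smooth potentials~\cite{pisier,sst}, sample compression~\cite{lw}, and Maurey's empirical method~\cite{maurey}.

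\paragraph{Sparse polynomials and low-rank tensors.}
The measurements are values of a polynomial at random points of the Boolean cube. Nazer and Nowak~\cite{nn} studied the RIP for sparse multilinear polynomials in this setting. Chkifa, Dexter, Tran and Webster~\cite{cdtw} introduced an RIP for downward closed supports, with bounds involving several logarithms of the sparsity. Eigel, Schneider and Trunschke~\cite{est} observed that low rank does not limit the peak values of a normalized function, and our lower bounds exploit the same phenomenon. Weinberger~\cite{weinberger} determined sampling thresholds for a one-sided inequality on a fixed subspace of low-degree polynomials. Here the inequality is two-sided and must hold for all choices of the active modes at once.

\subsection{Contributions}
\begin{itemize}
\item Theorem~\ref{thm:rip} gives the RIP on all of $\LC_k(s)$ from $\mathcal O(q[\rho\log d+s^2\log^2(2s)])$ measurements, for all values of the parameters.
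\item Theorem~\ref{thm:lower} shows that, for $ks\le\sqrt d$ and $s\le\log d$, order $q\rho\log d$ measurements are necessary if $r\ge k$, and order $q\log d$ if $r\ge3$.
\item Corollary~\ref{cor:sharp} combines the two and determines the threshold, up to absolute constants, when also $s^2\log^2(2s)\le\log d$.
\end{itemize}

\subsection{Organization}
Section~2 fixes the model, proves two moment estimates, and reduces the problem to a finite pool of points. Section~3 constructs the predictors and uses them to locate the large values of a signal. Section~4 proves the RIP and its consequence for recovery. The lower bounds are in Section~5, and Section~6 lists what remains open.

\section{Preliminaries}

\subsection{Notation and structured model}
Logarithms without a subscript are natural. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. Throughout, $d\ge2$, $1\le s\le d$ and $1\le k\le\binom ds$; a larger $k$ does not enlarge the class. Put
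\[
\Lambda\coloneqq\log_2(2q),\qquad \Gamma\coloneqq\rho\log d+s^2\log^2(2s).
\]
Then $s<\Lambda\lesssim s\log d$. We write $\mu g$ for the integral of $g$ against a measure $\mu$.

Let $\mu$ be the uniform measure on $\{\pm1\}^d$, and let $\chi_I(x)=\prod_{i\in I}x_i$. Index the entries of a binary tensor $\X$ by the sets $I\subseteq[d]$, and identify $\X$ with the function $f=\sum_I\hat f(I)\chi_I$ whose coefficients are these entries. Then
\[
\|\X\|_F^2=\mu f^2,\qquad \A(\X)=m^{-1/2}\bigl(f(\xi_\ell)\bigr)_{\ell=1}^m,
\]
where the $\xi_\ell$ are independent with law $\mu$. Since the transform acts modewise, the $i$th TT rank of $\X$ is the least number of products $g(x_1,\dots,x_i)h(x_{i+1},\dots,x_d)$ that sum to $f$.

The tensor belongs to $\LC_k(s)$ if there are $s$-element sets $S_1,\dots,S_k$ such that every $I$ with $\hat f(I)\ne0$ is contained in one of them. The definition of $\M_{r,s,k}$ in~\cite{shao} includes a norm bound, which we omit because \eqref{eq:rip} is homogeneous. Let $\F$ be the set of $f\in\LC_k(s)$ with $\mu f^2=1$. Assigning each $I$ to one $S_t$ gives an orthogonal decomposition $f=\sum_tf^{(t)}$, where $f^{(t)}$ depends only on the modes in $S_t$. For $f\in\F$,
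\begin{equation}\label{eq:basic}
\sum_t\|f^{(t)}\|_{L_2(\mu)}\le\sqrt k,\qquad \|f\|_\infty\le\sum_I|\hat f(I)|\le\sqrt q .
\end{equation}
A \emph{cell} of an $s$-element set $S$ is one of the $2^s$ subcubes obtained by fixing the coordinates in $S$. The \emph{levels} are the integers $1\le j\le j_*\coloneqq\lceil\frac12\log_2q\rceil$. We often use $\sum_{i\le j}4^i\le2\cdot4^j$ without comment.

\subsection{Fourth moments}
By \eqref{eq:basic}, $\mu f^4\le q$. The following improvement is the source of $\rho$. Its proof tensorizes a two-point inequality, as in Bonami's theorem~\cite{bonami}.

\begin{lemma}[Fourth-moment gain]\label{lem:fourth}
There is an absolute $c_0\in(0,1]$ such that, with $\kappa\coloneqq\exp(1+c_0\log^2k/\log q)$, every $f\in\F$ satisfies $\mu f^4\lesssim q/\kappa^2$.
\end{lemma}

\begin{proof}
Let $0\le\gamma\le1/3$, $p=4/(3-\gamma)$ and $\omega=(4^\gamma e^{300\gamma^2})^{1/4}$. We claim that
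\begin{equation}\label{eq:twopoint}
1+6t^2+t^4\le\bigl(1+(\omega t)^p\bigr)^{4/p}\qquad(t\ge0).
\end{equation}
For $t\le1/16$ this follows from $7t^2\le2t^{3/2}\le(4/p)t^p$. Otherwise put $b=t^{4/3}/(1+t^{4/3})\ge1/42$, and let $H(b)\le\log2$ be the binary entropy. By concavity, $\log(1+y)\ge H(b)+b\log y$, with equality at $y=t^{4/3}$. The logarithm of the right side of \eqref{eq:twopoint} is therefore at least
\[
3\log(1+t^{4/3})-\gamma\log2+4b\log\omega .
\]
For the left side,
\[
\frac{1+6t^2+t^4}{(1+t^{4/3})^3}=1-3b(1-b)\bigl(\sqrt{1-b}-\sqrt b\bigr)^2\le\exp\Bigl(-\frac32b(1-b)(1-2b)^2\Bigr).
\]
It remains to check that $\gamma(1-2b)\log2\le300b\gamma^2+\frac32b(1-b)(1-2b)^2$. This is trivial for $b\ge1/2$. For $b<1/2$ the right side is at least $30b\gamma(1-2b)$ by the AM--GM inequality, and $30/42>\log2$. This proves \eqref{eq:twopoint}.

If $g$ and $h$ do not depend on $x_i$, then \eqref{eq:twopoint} and Minkowski's inequality in $L_{4/p}$ give $\|g+x_ih\|_4^p\le\|g\|_4^p+\omega^p\|h\|_4^p$. By induction, $\|g\|_4^p\le\sum_I\omega^{p|I|}|\hat g(I)|^p$ for every $g$. By H\"older's inequality, a polynomial $g$ with $\mu g^2\le1$, degree at most $a$ and at most $q'$ terms satisfies
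\begin{equation}\label{eq:hy}
\mu g^4\le\omega^{4a}(q')^{1-\gamma}.
\end{equation}
Put $\lambda=\log_2k$ and split $f$ at degree $a=s/2+\lambda/4$. By Hoeffding's inequality, the part of degree above $a$ has at most $qe^{-\lambda^2/(8s)}$ terms. By \eqref{eq:hy} with $\gamma=0$, this number also bounds its fourth moment. For the other part, take $\gamma=\lambda/(1000(s+\lambda))$. Its fourth moment is at most
\[
q\,2^{-\gamma\lambda/2}e^{150\gamma^2(s+\lambda)}\le qe^{-\gamma\lambda/6}.
\]
The triangle inequality in $L_4$ completes the proof.
\end{proof}

For a large absolute constant $C_0\ge4$, fixed in Lemma~\ref{lem:weights}, we set
\begin{equation}\label{eq:R}
R\coloneqq C_0\Bigl(1+\frac{\log q}{\log\kappa}\Bigr)\lesssim1+\frac{(s+\log k)^2}{s+\log^2k}\lesssim\rho .
\end{equation}

\subsection{Influential modes and the square function}\label{sec:square}
For $f\in\F$, let $J$ be the set of modes $i$ with $\sum_{I\ni i}|\hat f(I)|\ge\Lambda^{-6}\sqrt q$. By \eqref{eq:basic}, $|J|\le s\Lambda^6\le\Lambda^7$. Write $f=f_0+f_1$, where $f_0$ contains the terms with $I\subseteq J$. Grouping the other terms by $i=\max(I\setminus J)$ gives
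\[
f_1=\sum_{i\notin J}x_i\psi_i,\qquad G\coloneqq\sum_{i\notin J}\psi_i^2 .
\]
Here $\psi_i$ depends only on the modes in $J$ and those preceding $i$. With $b_i=\sum_I|\hat\psi_i(I)|$, we have $b_i\le\Lambda^{-6}\sqrt q$ and $\sum_ib_i\le\sqrt q$. Hence
\begin{equation}\label{eq:light}
\mu(f_0^2+G)=1,\qquad\sum_ib_i^2\le W\coloneqq\Lambda^{-6}q .
\end{equation}
The next estimates are standard in martingale theory; compare the ratio inequalities of~\cite{fgss}.

\begin{lemma}[Control by the square function]\label{lem:square}
We have $\mu\bigl(f_1^4/(1+G)\bigr)\le10$, and $\mu(|f_1|>t,\ G\le\tau)\le2e^{-t^2/(2\tau)}$ for $t,\tau>0$.
\end{lemma}

\begin{proof}
Reveal the modes in $J$ first and then the others in order. Consider the step that adds $x_i\psi_i$ to the partial sum $Y$. Let $V$ be one plus the preceding partial sum of $G$, and put $V'=V+\psi_i^2$ and $z=Y^2/V'$. The conditional expectation of $(Y+x_i\psi_i)^4/V'-Y^4/V$ is
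\[
\psi_i^2\Bigl(-\frac{Y^4}{VV'}+\frac{6Y^2}{V'}+\frac{\psi_i^2}{V'}\Bigr)\le\psi_i^2(-z^2+6z+1)\le10\psi_i^2 .
\]
Summing proves the first claim. The second follows from $\mu\exp(\theta f_1-\theta^2G/2)\le1$ with $\theta=\pm t/\tau$.
\end{proof}

\subsection{Reduction to a finite pool}\label{sec:pool}
Fix $0<\eps\le1/2$. For each choice of $S_1,\dots,S_k$, take an $(\eps/q)$-net of the unit sphere of the corresponding subspace. Their union $\F_0\subseteq\F$ satisfies $\log|\F_0|\le ks\log d+q\log(3q/\eps)$. By \eqref{eq:basic}, for each $f\in\F$ there is $g\in\F_0$ with $\|f^2-g^2\|_\infty\le2\eps$.

A \emph{pool} $\Pi$ is a list of $M=\lceil C(q/\eps)^{16}\log d\rceil$ points of the cube. Different positions in the list count as different elements, and $\nu$ is the uniform measure on them. Put
\[
t_0=\lceil4\log_2d\rceil,\qquad v_0=\lceil4\log_2M\rceil,\qquad\tau_j=4^j/(2000\Lambda).
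\]
The pool is \emph{good} if no $t_0$ of its elements all agree on $v_0$ coordinates and if, for all $f\in\F_0$, all levels $j$ and all cells $Q$,
\begin{equation}\label{eq:good}
\begin{gathered}
|\nu f^2-1|\le\eps,\qquad\nu f^4\lesssim q/\kappa^2,\qquad\nu\Bigl(f_0^2+G+\frac{f_1^4}{1+G}\Bigr)\le12,\\
\nu\bigl(|f_1|>2^{j-3},\ G\le3\tau_j\bigr)\le2q^{-4},\qquad\nu(Q)\le2^{1-s}.
\end{gathered}
\end{equation}
For a sample $\xi_1,\dots,\xi_m$, define
\[
\Delta\coloneqq\max_{f\in\F_0}\Bigl|\frac1m\sum_\ell f(\xi_\ell)^2-1\Bigr|\le q .
\]

\begin{lemma}[Reduction]\label{lem:pool}
Let $\EE_\mu$ and $\EE_\nu$ refer to independent sampling from $\mu$ and from $\nu$. Then $\EE_\mu\Delta\le\eps+\max_{\Pi\text{ good}}\EE_\nu\Delta$.
\end{lemma}

\begin{proof}
Draw the elements $y_1,\dots,y_M$ of the pool independently from $\mu$. The agreement condition fails with probability at most $M^{t_0}d^{v_0}2^{-(t_0-1)v_0}\le M^{-4}$. The integrands in \eqref{eq:good} are bounded by $2q^2$. By Hoeffding's inequality and a union bound, all their $\nu$-integrals are within $\eps q^{-4}$ of their $\mu$-integrals, except with probability $\eps/(2q)$. By Lemmas~\ref{lem:fourth} and~\ref{lem:square}, and since $\kappa\le eq$, the pool is good with probability at least $1-\eps/q$.

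Let $Z(x)=(f(x)^2-1)_{f\in\F_0}$, and let $w$ be a fixed probability vector with at most $m$ nonzero entries. Pad these entries with zeros to length $m$ and average over their permutations. Convexity gives $\EE_\mu\Delta\le\EE\|\sum_iw_iZ(y_i)\|_\infty$. Now let $w$ be the frequency vector of $m$ uniform draws from $[M]$, which is independent of the pool, and average over $w$.
\end{proof}

Until the proof of Theorem~\ref{thm:rip}, we fix a good pool and regard functions as vectors in $\RR^\Pi$.

\section{Prediction scheme}

The constructions of this section serve only in the proof and need not be computed.

\subsection{A martingale inequality on the pool}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A \emph{strategy} is a finite sequence of steps $(x_i,a_i)\in\Pi\times\RR$ in which step $i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$. Its \emph{output} is $u=\sum_i\sigma_ia_i\mathbf e_{x_i}\in\RR^\Pi$, and the \emph{mass} of step $i$ is $a_i^2$. A compact convex set $\K\subset\RR^\Pi$ has \emph{budget} $B$ if
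\[
\EE\max_{g\in\K}|\langle u,g\rangle|\le\sqrt B
\]
for every strategy whose total mass is always at most one.

A union bound over the $s$-element sets would give the convex hull of $\F_0$ a budget of order $qs\log d$. On a good pool we can replace $s\log d$ essentially by $\log d$, because $t_0$ elements of a cell almost identify the cell.

\begin{lemma}[Budget of the model]\label{lem:budget}
The convex hull of $\F_0$ has a budget $B\lesssim q(\log d+s\log(2s))\log(2/\eps)$.
\end{lemma}

\begin{proof}
Let $\|u\|_S$ be the Euclidean norm of the vector of sums of $u$ over the cells of $S$. By Cauchy--Schwarz and \eqref{eq:basic}, $|\langle u,f\rangle|\le\sqrt q\max_S\|u\|_S$ for $f\in\F_0$. Put $\beta=t_0+s\log(ev_0/s)$. Since $s\le v_0\lesssim s\log d\,\log(2/\eps)$ and $s\log y\le s\log s+y$ for $y>0$, we have $\beta\lesssim(\log d+s\log(2s))\log(2/\eps)$. It thus suffices to prove that $\EE\max_S\|u\|_S\lesssim\sqrt\beta$.

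Ignore steps of zero mass. Suppose that the mass accumulated at $x_i$, including step $i$, lies in $(2^{-h-1},2^{-h}]$. We then say that step $i$ belongs to the \emph{epoch} $e=(x_i,h)$, which has size $|e|=2^{-h}$. An epoch has mass at most its size, and the sizes of the epochs that occur sum to at most $4$. An epoch is \emph{early for $S$} if fewer than $2t_0$ epochs of the same size began before it in the same cell of $S$. Otherwise it and its steps are \emph{late for $S$}. All these attributes of step $i$ are known before $\sigma_i$ is drawn.

\paragraph{Early epochs.}
Write $\sum_{i\in e}\sigma_ia_i=|e|^{1/2}Z_e$ and $w_e=|e|(1+Z_e^4)$. Conditionally on the past at the start of $e$, Azuma's inequality gives $\EE Z_e^4\lesssim1$. Hence $\EE\sum_ew_e\lesssim1$, where the sum is over the epochs that occur. If $|e'|=2^{-h}|e|$ with $h\ge0$, Young's inequality gives
\[
|e|^{1/2}|e'|^{1/2}|Z_eZ_{e'}|\le2^{-h/4}|e|\bigl(|Z_e|^{4/3}+2^{-h}Z_{e'}^4\bigr)\le2^{-h/4}(w_e+w_{e'}).
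\]
A cell has at most $2t_0$ early epochs of each size. Expanding the square of each cell sum, we find that the early part of $u$ has squared $S$-norm at most $Ct_0\sum_ew_e$. This bound does not depend on $S$, so the early parts contribute $\mathcal O(\sqrt{t_0})$.

\paragraph{Few sets have a cell of large late mass.}
Fix the signs, and let $p(x)$ be the final mass at $x$. Suppose that a cell of $S$ has late mass at least $b$, and let $p^*$ be the largest size of a late epoch in it. Each element of the cell carries late mass at most $p^*$, and at least $2t_0$ elements have $p(x)>p^*/2$. After any $t_0$ elements are removed, the cell therefore retains $p$-mass at least
\[
\max\{b-t_0p^*,\ t_0p^*/2\}\ge b/3 .
\]
Hence the $t_0$-tuples of distinct elements that agree on $S$ have $p^{\otimes t_0}$-mass at least $(b/3)^{t_0}$. The total $p^{\otimes t_0}$-mass is at most one. Since the pool is good, a tuple of distinct elements agrees on at most $\binom{v_0}s$ sets. So at most $(3/b)^{t_0}\binom{v_0}s$ sets $S$ have such a cell.

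\paragraph{Late steps.}
Let $h_0=\lceil\log_2s\rceil$. For a step that is late for $S$, consider the largest late mass of a cell of $S$ up to and including that step. Put the step in \emph{phase} $h<h_0$ of $S$ if this mass lies in $(2^{-h-1},2^{-h}]$, and in phase $h_0$ if it is at most $2^{-h_0}$. At most $N_h$ sets ever enter phase $h$, where
\[
N_h=(6\cdot2^h)^{t_0}\binom{v_0}s\quad(h<h_0),\qquad N_{h_0}=d^s .
\]
List these sets in order of entry, breaking ties in a fixed way, and fix a position in the list. The set in that position is known before the sign of its first step in the phase is drawn. Index its cells by $z\in\{\pm1\}^s$, and let $Y_z$ and $V_z$ be the signed sum and the mass of its phase-$h$ steps in cell $z$. If the position is never filled, these are zero. With $b=2^{-h}$, we have $V_z\le b$ and $\sum_zV_z\le1$. The exponential supermartingale gives
\[
\EE\exp\sum_z\bigl(\theta_zY_z-\theta_z^2V_z/2\bigr)\le1
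\]
for all real $\theta_z$. Averaging over independent $\theta_z\sim N(0,1/b)$ yields
\[
1\ge\EE\prod_z(1+V_z/b)^{-1/2}\exp\frac{Y_z^2}{2(b+V_z)}\ge e^{-1/(2b)}\,\EE\exp\frac{\|Y\|_2^2}{4b}.
\]
Thus the maximum of $\|Y\|_2^2$ over the list has expectation at most $2+4b\log N_h$. The late parts contribute at most
\[
\sum_{h=0}^{h_0}\sqrt{2+2^{2-h}\log N_h}\lesssim\log(2s)+\sqrt\beta\lesssim\sqrt\beta .\qedhere
\]
\end{proof}

\subsection{Predictors and corrections}
Let $\K$ have budget $B$. A \emph{state} is a vector $u\in\RR^\Pi$, initially zero. For each state and each nonempty compact convex $\K'\subseteq\K$ we shall fix a \emph{predictor} $g=g(\K',u)$. If $|f(x)-g(x)|\ge\tau$ for a target $f$, we may make a \emph{correction of size $\tau$ at $x$}. It adds $\pm(\tau/8)\mathbf e_x$ to the state, with the sign of $f(x)-g(x)$. The positions, sizes and signs of the corrections determine the state, without further reference to $f$.

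\begin{lemma}[Total size of the corrections]\label{lem:predict}
The predictors can be chosen so that $g(\K',u)\in\K'$ and the following holds. In any sequence of corrections during which $\K'$ only shrinks and always contains the target, the squared sizes sum to at most $32B$.
\end{lemma}

\begin{proof}
We first show that the output $w$ of an arbitrary strategy satisfies
\begin{equation}\label{eq:offset}
\EE\max_{g\in\K}|\langle w,g\rangle|\le2B+2\,\EE\sum_ia_i^2 .
\end{equation}
One-step strategies show that $\|g\|_\infty\le\sqrt B$ on $\K$, so a step with $a_i^2>B$ contributes at most $a_i^2$. Divide the other steps into consecutive runs, ending each run as soon as its mass reaches $B$. A run has mass at most $2B$, so its conditional expected contribution is at most $2B$. The number of runs is at most one plus their total mass divided by $B$. This proves \eqref{eq:offset}.

Let $h(u)=\max_{g\in\K'}\langle u,g\rangle$, and define
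\[
\Psi(u)=\sup\EE\Bigl[h(u+w)-2\sum_ia_i^2\Bigr],
\]
where the supremum is over all strategies. This function is convex, it does not increase when $\K'$ shrinks, and $h\le\Psi\le h+2B$. The last bound forces every subgradient $g$ of $\Psi$ to satisfy $\langle\cdot,g\rangle\le h$, so that $g\in\K'$. Let $g(\K',u)$ be a subgradient at $u$.

Prefixing one step to a strategy shows that $\Psi(u+a\mathbf e_x)+\Psi(u-a\mathbf e_x)\le2\Psi(u)+4a^2$. Since $\Psi(u-a\mathbf e_x)\ge\Psi(u)-ag(x)$, we obtain
\[
\Psi(u+a\mathbf e_x)\le\Psi(u)+ag(x)+4a^2 .
\]
A correction of size $\tau$ therefore lowers $\Psi(u)-\langle u,f\rangle$ by at least $\tau^2/16$. This quantity is initially at most $2B$ and is never negative.
\end{proof}

\subsection{Locating the large values}
We next attach to $f$ a weight $K_j\ge1$ at each level. The weight will be small only on a small set, and $|f|$ will rarely reach $2^j$ where the weight is large.

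The weights are described by binary \emph{messages}, one for each level, read from the top level down. Each message is self-delimiting given the earlier ones, and the messages at levels $\ge j$ determine $K_j$ without further reference to $f$. Let $H_j$ be the total length of those messages, with $H_j=H_1$ for $j\le0$. For fixed $j$, Kraft's inequality gives $\sum2^{-H_j}\le1$, where the sum is over the distinct strings that occur.

\begin{lemma}[Weights with short descriptions]\label{lem:weights}
There are messages and weights $K_j\colon\Pi\to[1,\infty)$ such that, for every $f\in\F_0$,
\begin{align}
\sum_j4^j\,\nu(K_j^{-R})&\lesssim1,\label{eq:a}\\
\sum_j2^j\,\nu\bigl(K_j|f|\one_{\{|f|>2^{j-2}\}}\bigr)&\lesssim1,\label{eq:b}\\
\sum_j4^jH_j&\lesssim E\coloneqq q\,\Gamma\log(2/\eps).\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Define the \emph{cost} of a message at level $j$ as $4^j$ times its length. For \eqref{eq:c} it suffices to bound the total cost. We shall use
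\begin{equation}\label{eq:layer}
\sum_j2^j|f|\one_{\{|f|>2^{j-2}\}}\le8f^2 .
\end{equation}

At the levels with $4^j\ge q/\kappa$, take $K_j=\kappa$ and the empty message. These levels contribute $\mathcal O(q\kappa^{-R})=\mathcal O(1)$ to \eqref{eq:a}. To \eqref{eq:b} they contribute at most
\[
8\kappa\,\nu\bigl(f^2\one_{\{f^2>q/(16\kappa)\}}\bigr)\lesssim\kappa^2\,\nu f^4/q\lesssim1 .
\]
At the remaining levels, $n\coloneqq q/4^j>\kappa$. We treat them in one of two ways, depending on $\kappa$.

\paragraph{Case 1: $\kappa\le\Lambda^7$.}
Here $\log k\lesssim\sqrt{\Lambda\log\Lambda}$, so $\Lambda\lesssim s$. Also $\log q/\log\kappa\gtrsim\Lambda/\log\Lambda$. We can therefore fix $C_0$ in \eqref{eq:R} so that $e^R\ge k\Lambda^2$ in this case.

Write each nonzero component as $f^{(t)}=2^{s/2}\|f^{(t)}\|_{L_2(\mu)}F_t$. The squared values of $F_t$ on the cells of $S_t$ sum to one. Let $\pi$ be the probability vector proportional to the norms of the components. If $|f(x)|>2^{j-2}$, then \eqref{eq:basic} gives $\sum_t\pi_t|F_t(x)|\ge1/(4\sqrt n)$.

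Draw $b=\lceil32\sqrt n\log n\rceil$ indices independently from $\pi$. Since $|F_t|\le1$, Chernoff's inequality shows that, with probability at least $1-1/n$, the average of $|F_t(x)|$ over these indices is at least $1/(8\sqrt n)$. The average of $F_t(x)^2$ is then at least $1/(64n)$. Next draw $\lceil64n\log\kappa\rceil$ cells independently. For each, pick one of the $b$ indices $t$ uniformly, and then pick a cell of $S_t$ with probability equal to the value of $F_t^2$ on it. The union $D$ of these cells misses $x$ with probability at most $2/\kappa$. We may thus fix an outcome with
\[
\nu\bigl(|f|\one_{\{|f|>2^{j-2}\}\setminus D}\bigr)\le\frac2\kappa\,\nu\bigl(|f|\one_{\{|f|>2^{j-2}\}}\bigr).
\]
Set $K_j=e$ on $D$ and $K_j=\kappa$ elsewhere. Then \eqref{eq:b} follows from \eqref{eq:layer}. By \eqref{eq:good}, $4^j\nu(D)\lesssim k\log\kappa\lesssim k\Lambda$. There are at most $\Lambda$ levels, so they contribute $\mathcal O(k\Lambda^2e^{-R}+q\kappa^{-R})=\mathcal O(1)$ to \eqref{eq:a}.

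The message lists the $b$ sets, with $\mathcal O(s\log d)$ bits each, and then the cells, with $\mathcal O(\Lambda)$ bits each. The values of $n$ form a geometric progression above $\kappa$. The total cost is therefore at most a constant times
\[
qs\log d\sum_n\frac{\log n}{\sqrt n}+q\Lambda^2\log\kappa\lesssim\frac{qs\log d}{\log\kappa}+qs^2\log(2s)\lesssim q\Gamma .
\]

\paragraph{Case 2: $\kappa>\Lambda^7$. Description of $f_0$.}
We use the decomposition of Section~\ref{sec:square}. Send $J$ at the highest remaining level, at cost $\mathcal O((q/\kappa)\Lambda^7\log d)=\mathcal O(q\log d)$. At most $\Lambda^{8s}$ characters have $I\subseteq J$ and $|I|\le s$. Put $q_0=\min\{q,\Lambda^{8s}\}$. Then $f_0$ lies in the convex hull of the corresponding functions $\pm\sqrt{q_0}\chi_I$. By Azuma's inequality and a union bound, this hull has budget $\mathcal O(q_0s\log\Lambda)$.

Apply Lemma~\ref{lem:predict} to this hull with target $f_0$, keeping the state from one level to the next. At level $j$, make corrections of size $2^{j-5}$ until the predictor $\tilde f_j$ satisfies
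\begin{equation}\label{eq:f0}
|\tilde f_j-f_0|<2^{j-5}\quad\text{on }\Pi .
\end{equation}
Send the positions and signs of the corrections. The total cost is $\mathcal O(q+q_0s\log\Lambda\log M)$, where $\log M\lesssim(\Lambda+\sqrt{\log d})\log(2/\eps)$. If $q\le\Lambda^{16s}$, then both $\Lambda$ and $s\log\Lambda$ are $\mathcal O(s\log(2s))$, so the cost is $\mathcal O(E)$. Otherwise $q_0\le\sqrt q$, and the same conclusion follows from $\Lambda^3\lesssim\sqrt q$.

\paragraph{Description of $G$.}
Fix a remaining level $j$, and let $\eta=c4^j/\Lambda^2$ with $c$ small. Recall $W$ from \eqref{eq:light}. For each of the $\mathcal O(\Lambda)$ integers $a\ge0$ with $4^{-a}W\ge\eta$, perform $N_a=\lceil2\cdot4^{-a}W/\eta\rceil$ independent trials. A trial selects $i$ with probability $b_i^2/W$. It returns an average $\tilde\psi$ of $\lceil C4^a\Lambda\rceil$ independent signed characters, each drawn from the expansion of $\psi_i$ so as to have mean $\psi_i/b_i$. With the leftover probability it returns $\tilde\psi=0$. Let $\tilde G_j$ be the sum, over all $a$ and all trials, of
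\[
\frac{2\cdot4^{-a}W}{N_a}\,\one_{\{|\tilde\psi|>2^{-a-2}\}}\in[0,\eta].
\]

Fix $x$. For $C$ large in terms of $c$, Hoeffding's inequality shows that $|\tilde\psi(x)-\psi_i(x)/b_i|\le2^{-a-3}$, except with conditional probability at most $\min\{1/4,\eta/W\}$. For $0\le y\le1$,
\[
y^2\le\sum_{a\ge0}4^{-a}\one_{\{y>2^{-a-1}\}}\le\sum_{a\ge0}4^{-a}\one_{\{y>2^{-a-3}\}}\le100y^2 .
\]
Apply this to $y=|\psi_i(x)|/b_i$, and note that the omitted values of $a$ satisfy $\sum4^{-a}W\le4\eta/3$. We obtain
\[
\tfrac32G(x)-2\eta\le\EE\tilde G_j(x)\le200G(x)+3\eta .
\]
By Bernstein's inequality, $|\tilde G_j(x)-\EE\tilde G_j(x)|\le\frac13\EE\tilde G_j(x)+C'\eta\Lambda$ except with probability $q^{-4}$, where $C'$ does not depend on $c$. Choose $c$ small and average over $x\sim\nu$. This gives an outcome for which
\begin{equation}\label{eq:G}
G-\tau_j\le\tilde G_j\le300G+\tau_j
\end{equation}
outside a set of $\nu$-measure at most $q^{-4}$.

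The trials use $\mathcal O(\Lambda^2W/\eta)=\mathcal O(q4^{-j}\Lambda^{-2})$ characters, each described by $\mathcal O(\Lambda\log d)$ bits. Over all levels, sending them costs $\mathcal O(q\log d)$. This proves \eqref{eq:c}.

\paragraph{The weights in Case 2.}
Define
\[
K_j=\begin{cases}
1&\text{if }|\tilde f_j|\ge2^{j-4},\\
\max\{1,\,2^j(1+\tilde G_j)^{-1/2}\}&\text{if }|\tilde f_j|<2^{j-4}\text{ and }\tilde G_j>2\tau_j,\\
q&\text{otherwise.}
\end{cases}
\]
Since $K_j\le q$, the sets where \eqref{eq:G} fails contribute $\mathcal O(1)$ to \eqref{eq:a} and \eqref{eq:b}, and we discard them.

In the first alternative, $|f_0|\ge2^{j-5}$ by \eqref{eq:f0}. Its contributions to \eqref{eq:a} and \eqref{eq:b} are $\mathcal O(\nu f_0^2)$ and $\mathcal O(\nu f^2)$. In the other two, $|f_0|<2^{j-3}$, so $|f|>2^{j-2}$ implies $|f_1|>2^{j-3}$ and $|f|\le2|f_1|$.

In the second alternative, \eqref{eq:G} gives $\tilde G_j\asymp G$. Since $R\ge4$, its pointwise contributions are at most constant multiples of
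\[
\sum_j4^j\min\Bigl\{1,\frac{(1+G)^2}{16^j}\Bigr\}\lesssim1+G
\qquad\text{and}\qquad
f_1^2+\frac{|f_1|^3}{\sqrt{1+G}}\lesssim1+G+\frac{f_1^4}{1+G}.
\]
Both have bounded integrals by \eqref{eq:good}.

In the third alternative, $G\le3\tau_j$. It contributes at most $\sum_j4^jq^{-R}$ to \eqref{eq:a}. By \eqref{eq:good}, it contributes at most $\sum_j2^jq^{3/2}\cdot2q^{-4}$ to \eqref{eq:b}. Both sums are bounded.
\end{proof}

\section{Restricted isometry and uniqueness}

\subsection{RIP for the structured model class}
In the next two lemmas, $\xi_1,\dots,\xi_m$ are independent with law $\nu$, the set $\K$ is the convex hull of $\F_0$, and $B$ is its budget from Lemma~\ref{lem:budget}. Put
\[
\phi_0(t)=\min\{t^2,4\},\qquad\phi_j(t)=\min\{t^2,4^{j+1}\}-\min\{t^2,4^j\}\quad(j\ge1).
\]
Each $\phi_j$ is $2^{j+2}$-Lipschitz with values in $[0,4^{j+1}]$, and $\sum_{j=0}^{j_*}\phi_j(f)=f^2$. Let $U_0=\Pi$, and let $U_j=\{K_j<\eps^{-2}\}$ for $j\ge1$. The main part and the tail of $f^2$ are
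\[
P_f=\sum_{j=0}^{j_*}\one_{U_j}\phi_j(f),\qquad T_f=\sum_{j=1}^{j_*}4^j\one_{\{|f|>2^j\}\setminus U_j}.
\]
By these definitions and \eqref{eq:b},
\begin{equation}\label{eq:split}
0\le f^2-P_f\le4T_f,\qquad\nu T_f\lesssim\eps^2 .
\end{equation}

In the tail, naming a corrected sample point takes about $R\log K_j$ bits. On the other hand, an exponential moment gains about $\log K_j$ from each uncorrected point. The rounds in the next proof are arranged so that these two logarithms cancel.

\begin{lemma}[Tail estimate]\label{lem:tail}
We have $\EE\max_{f\in\F_0}\sum_\ell T_f(\xi_\ell)\lesssim\eps m+E+RB$.
\end{lemma}

\begin{proof}
For a level $j$ and an integer $i\le j$, let
\[
A_{ij}=\{x\notin U_j:4^{j-i}\le\log K_j(x)<4^{j-i+1}\}.
\]
For fixed $j$, these sets partition the complement of $U_j$. We call $i$ a \emph{round}. Since $\Pi$ and $\F_0$ are finite, a finite interval of rounds ending at $j_*$ suffices for all $f$. With sums over the levels $j\ge i$, define
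\[
\Phi_i(g)=\sum_{j\ge i}\nu\Bigl(\one_{A_{ij}}K_j^{1/2}\bigl(2^{2-j}|g|-1\bigr)_+\Bigr),\qquad
\alpha_i=\eps^2\sum_{j\ge i}\nu(K_j^{-R}),
\]
and put $n_i=\lceil m\Phi_i(f)\rceil$. The functional $\Phi_i$ is convex. Since $K_j^{1/2}\le\eps K_j$ off $U_j$, \eqref{eq:b} gives $\sum_i4^i\Phi_i(f)\lesssim\eps$.

The \emph{header} of round $i$ consists of the messages at levels $\ge i$ and the integers $n_{i'}$, $i'\ge i$, written in unary. Its length is $L_i=H_i+\sum_{i'\ge i}(n_{i'}+1)$. By Lemma~\ref{lem:weights},
\begin{equation}\label{eq:header}
\sum_i4^i(L_i+n_i+m\alpha_i)\lesssim E+\eps m .
\end{equation}
The header determines $\alpha_i$ and the compact convex set
\[
\K_i=\{g\in\K:m\Phi_{i'}(g)\le n_{i'}\text{ for all }i'\ge i\}.
\]
This set contains $f$ and shrinks as $i$ decreases.

\paragraph{The corrections.}
For each $\ell$ with $T_f(\xi_\ell)>0$, let $j_\ell$ be the largest level that contributes to $T_f(\xi_\ell)$. Then $T_f(\xi_\ell)\le2\cdot4^{j_\ell}$. Assign $\ell$ to the round $i_\ell$ with $\xi_\ell\in A_{i_\ell j_\ell}$. Process the rounds in decreasing order, and the indices within a round in increasing order. In round $i$ use the predictor for $\K_i$. If the current predictor has $|g(\xi_\ell)|<2^{j_\ell-1}$, make a correction of size $2^{j_\ell-1}$ at $\xi_\ell$. By Lemma~\ref{lem:predict},
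\begin{equation}\label{eq:corrected}
\sum_{\ell\text{ corrected}}4^{j_\ell}\le128B .
\end{equation}

\paragraph{The uncorrected indices.}
Fix $i$ and a header of round $i$ that occurs for some $f$. A \emph{record} is a set $I\subseteq[m]$ together with a level $j_\ell\ge i$ and a sign for each $\ell\in I$. Give it the weight
\[
w=\prod_{\ell\in I}K_{j_\ell}(\xi_\ell)^{-R-1}
\]
if each $\xi_\ell$, $\ell\in I$, lies in $A_{i_\ell j_\ell}$ for some $i_\ell\ge i$. Otherwise put $w=0$. The sum of $\EE w$ over all records is at most $(1+2\alpha_i)^m\le e^{2m\alpha_i}$.

When $w>0$, the record and the points $(\xi_\ell)_{\ell\in I}$ specify a list of corrections and their rounds. For $\ell\notin I$, form the state from the listed corrections in rounds above $i$ and those in round $i$ with index below $\ell$. Let $g_\ell\in\K_i$ be the predictor at this state, and put
\[
h_\ell(x)=\max_{j\ge i}\ \tfrac12\log K_j(x)\,\one_{\{x\in A_{ij},\ |g_\ell(x)|\ge2^{j-1}\}}.
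\]
Since $g_\ell\in\K_i$, we have $\nu e^{h_\ell}\le1+\Phi_i(g_\ell)\le e^{n_i/m}$. The functions $h_\ell$ depend on the sample only through the points indexed by $I$. Conditioning on those points and using Kraft's inequality shows that
\[
Z_i=\sum_{\text{headers}}\ \sum_{\text{records}}w\exp\Bigl(\sum_{\ell\notin I}h_\ell(\xi_\ell)-L_i-n_i-2m\alpha_i\Bigr)
\]
satisfies $\EE Z_i\le1$.

Now take any $f$, its header, and the record of its actual corrections in rounds $\ge i$. An uncorrected index of round $i$ has $h_\ell(\xi_\ell)\ge\frac124^{j_\ell-i}$. The corresponding term of $Z_i$ is at most $Z_i$, so
\[
\frac12\sum_{\substack{\ell\text{ uncorrected}\\ i_\ell=i}}4^{j_\ell-i}
\le\log Z_i+L_i+n_i+2m\alpha_i+(R+1)\sum_{\substack{\ell\text{ corrected}\\ i_\ell\ge i}}4^{j_\ell-i_\ell+1}.
\]
Multiply by $4^i$ and sum over $i$. By \eqref{eq:corrected}, the last terms total $\mathcal O(RB)$. The variables $Z_i$ do not depend on $f$, and $\EE\log Z_i\le0$. The lemma follows from \eqref{eq:header} and \eqref{eq:corrected}.
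\end{proof}

For the main part we count correction records in the manner of~\cite{bik}. Confining them to the sets $U_j$ reduces the price of a correction to $\mathcal O(R\log(2/\eps))$.

\begin{lemma}[Main-part estimate]\label{lem:main}
For independent uniform signs $\sigma_\ell$, independent of the sample,
\[
\EE\max_{f\in\F_0}\Bigl|\sum_\ell\sigma_\ell P_f(\xi_\ell)\Bigr|\lesssim(2+\EE\Delta)\Bigl(\eps m+\sqrt{m\bigl(E+RB\log^3(2/\eps)\bigr)}\Bigr).
\]
\end{lemma}

\begin{proof}
In this proof $0\le j\le j_*$. Let $N_j$ count the indices with $\xi_\ell\in U_j$. For a fixed string of messages, $\EE e^{N_j}\le e^{2m\nu(U_j)}$. By Kraft's inequality, there are variables $Z_j$, not depending on $f$, with $\EE Z_j\le1$ and $N_j\le2m\nu(U_j)+H_j+\log Z_j$ for all $f$. Since $\nu(U_j)\le\eps^{-2R}\nu(K_j^{-R})$ for $j\ge1$, Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:visited}
\EE\max_f\sum_j4^jN_j\lesssim\eps^{-2R}m+E .
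\end{equation}
Let $I_0=[m]$, and let $I_j=\{\ell:|f(\xi_\ell)|>2^{j-1}\}$ for $j\ge1$. Then
\begin{equation}\label{eq:energy}
\sum_j4^j|I_j|\lesssim m(2+\Delta).
\end{equation}

\paragraph{Approximations.}
For each $p=1,\dots,p_*\coloneqq\lceil\log_2(1/\eps)\rceil$, run the predictor for $\K$ afresh from the zero state. Make passes $j=j_*,\dots,0$, and in pass $j$ visit the indices with $\xi_\ell\in U_j$ in increasing order. If $|f(\xi_\ell)-g(\xi_\ell)|<2^{j-p}$, put $y=g(\xi_\ell)$. Otherwise make a correction of size $2^{j-p}$, and let $y$ be $\min\{|f(\xi_\ell)|,2^{j+1}\}$ rounded down to a multiple of $2^{j-p}$.

Define $v_{jp}\in\RR^m$ by $v_{jp}(\ell)=\phi_j(y)$ at the visited indices and zero elsewhere. Put $v_{j0}=0$. For $0\le p\le p_*$,
\begin{equation}\label{eq:approx}
\bigl|v_{jp}(\ell)-(\one_{U_j}\phi_j(f))(\xi_\ell)\bigr|\le4^{j+1}2^{-p}\,\one_{\{\ell\in I_j\}}.
\end{equation}
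Indeed, both terms vanish off $I_j$, and on $I_j$ we use the Lipschitz constant or the range of $\phi_j$. If $n_{jp}$ corrections occur in pass $j$, Lemma~\ref{lem:predict} gives $\sum_j4^jn_{jp}\le32\cdot4^pB$.

\paragraph{Counting descriptions.}
Condition on the sample. The vector $v_{jp}$ is determined by the messages at levels $\ge j$ and by the sets of corrected indices in the passes $j'\ge j$, with each index labelled by its sign and its value of $y$. There are at most $10/\eps$ labels. Put $z=\eps^{2R+3}$, and assign to such a description the length
\[
L_{jp}=H_j+\sum_{j'\ge j}\bigl(n_{j'p}\log(1/z)+10zN_{j'}/\eps\bigr).
\]
Set $L_{j0}=0$. The sum of $z^{|I|}$ over all labelled subsets $I$ of an $n$-element set is at most $e^{10zn/\eps}$. Hence the sum of $e^{-L_{jp}}$ over all descriptions is at most one. By \eqref{eq:c} and \eqref{eq:visited},
\begin{equation}\label{eq:lengths}
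\EE\max_f\sum_j4^jL_{jp}\lesssim E+\eps^2m+4^pRB\log(2/\eps).
\end{equation}

\paragraph{Chaining.}
Every nonzero $v\in\RR^m$ satisfies $\EE\exp(\langle\sigma,v\rangle^2/(4\|v\|_2^2))\le\sqrt2$. Sum these exponentials for $v=v_{jp}-v_{j,p-1}$ over pairs of descriptions, with weights $e^{-L_{jp}-L_{j,p-1}}$. This gives a variable $Z_{jp}$ with $\EE Z_{jp}\le\sqrt2$. By \eqref{eq:approx}, for all $f$,
\[
|\langle\sigma,v_{jp}-v_{j,p-1}\rangle|\lesssim4^j2^{-p}\sqrt{|I_j|}\,\sqrt{L_{jp}+L_{j,p-1}+\log(1+Z_{jp})}.
\]
Apply Cauchy--Schwarz, first in $j$ and then in the expectation. By \eqref{eq:energy}, \eqref{eq:lengths} and $\sum_j4^j\lesssim E$,
\[
\EE\max_f\sum_j|\langle\sigma,v_{jp}-v_{j,p-1}\rangle|\lesssim\sqrt{m(2+\EE\Delta)}\Bigl(2^{-p}\sqrt{E+\eps^2m}+\sqrt{RB\log(2/\eps)}\Bigr).
\]
Sum this over $1\le p\le p_*$. Finally, by \eqref{eq:approx} and \eqref{eq:energy}, the $\ell_1$ distance between $\sum_jv_{jp_*}$ and $(P_f(\xi_\ell))_\ell$ is $\mathcal O(\eps m(2+\Delta))$.
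\end{proof}

We can now return to sampling from the whole cube.

\begin{theorem}[Uniform RIP]\label{thm:rip}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $1\le s\le d$, $1\le k\le\binom ds$, $\eps\in(0,1/2]$ and $\delta\in(0,1)$. If
\begin{equation}\label{eq:main}
m\ge\frac{Ck2^s}{\eps^2}\Bigl[\bigl(\rho(k,s)\log d+s^2\log^2(2s)\bigr)\log^4\frac2\eps+\log\frac1\delta\Bigr],
\end{equation}
then, with probability at least $1-\delta$, inequality \eqref{eq:rip} holds for every $\X\in\LC_k(s)$. In particular, it holds on $\M_{r,s,k}$ for every $r$.
\end{theorem}

\begin{proof}
First let $\eps$ be smaller than a suitable absolute constant, and let $m\ge\eps^{-2}q\Gamma\log^4(2/\eps)$. By \eqref{eq:R}, Lemma~\ref{lem:budget} and $\rho\le2s$, we have $RB\lesssim E$. Thus $E+RB\log^3(2/\eps)\lesssim\eps^2m$. On a good pool, \eqref{eq:good}, \eqref{eq:split} and symmetrization give
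\[
\EE_\nu\Delta\lesssim\eps+\frac1m\EE\max_f\sum_\ell T_f(\xi_\ell)+\frac1m\EE\max_f\Bigl|\sum_\ell\sigma_\ell P_f(\xi_\ell)\Bigr|.
\]
By Lemmas~\ref{lem:tail} and~\ref{lem:main}, the right side is $\mathcal O(\eps(2+\EE_\nu\Delta))$. Since $\eps$ is small, $\EE_\nu\Delta\lesssim\eps$. Let $\Delta'$ be defined like $\Delta$, with a supremum over $\F$. Lemma~\ref{lem:pool} and the choice of $\F_0$ give $\EE_\mu\Delta'\lesssim\eps$.

The centered functions $f^2-1$ are bounded by $q$ and have variance at most $q$. For such a class, Talagrand's inequality in Bousquet's form~\cite{bousquet} gives
\[
\Delta'\le2\,\EE_\mu\Delta'+C\Bigl(\sqrt{\frac{q\log(1/\delta)}m}+\frac{q\log(1/\delta)}m\Bigr)
\]
with probability at least $1-\delta$. Replacing $\eps$ by a small constant multiple of itself completes the proof.
\end{proof}

\begin{remark}[Comparison with earlier bounds]
Fix $\eps$ and $\delta$. Since $\Gamma\lesssim s\log^2(2s)\log(dq)$, the bound \eqref{eq:main} is smaller than that of~\cite{shao} by a factor at least of order $r^2d/(s\log^2(2s))$.

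Suppose now that $d$ is large, $ks\le\sqrt d$ and $s^2\log^2(2s)\le\log d$. The sufficient numbers of measurements have the following orders.
\begin{center}
\begin{tabular}{ll}
\hline
Shao~\cite{shao}&$q\,dr^2\log(drq)$\\
Burstein, Iosevich and Krause~\cite{bik}&$q\,d\log q$\\
Brugiapaglia et al.~\cite{bdjr}, applied to $D_s$ columns&$q\,s\log d\,\log^2q$\\
Theorem~\ref{thm:rip}&$q\,\rho\log d$\\
\hline
\end{tabular}
\end{center}
Even with $N$ replaced by $D_s$, the bound of~\cite{bik} would have order $qs\log d\log q$. This exceeds ours by the factor $(s/\rho)\log q$. Moreover, any matrix with a small RIP constant on all $q$-sparse vectors of length $D_s$ needs order $q\log(D_s/q)\asymp qs\log d$ rows~\cite[Chapter~10]{fr}. Theorem~\ref{thm:rip} goes below this when $\log k\gg\sqrt s$. It therefore cannot be deduced from an RIP for unstructured $q$-sparse polynomials of degree $s$.
\end{remark}

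\subsection{Uniqueness and stability of recovery}

\begin{corollary}[Uniform recovery]
Suppose that $m\ge Cq(\Gamma+\log(1/\delta))$. With probability at least $1-\delta$, the following holds for all $\X^\star\in\LC_k(s)$ and all $\mathbf y=\A(\X^\star)+\boldsymbol\eta$. If $\widehat\X\in\LC_k(s)$ satisfies $\|\A(\widehat\X)-\mathbf y\|_2\le\|\boldsymbol\eta\|_2$, then $\|\widehat\X-\X^\star\|_F\le3\|\boldsymbol\eta\|_2$. In particular, noiseless recovery over $\M_{r,s,k}$ is unique.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rip} with $\eps=1/2$ and $\min\{2k,\binom ds\}$ components, noting that $\rho$ decreases with $k$. Then $\|\widehat\X-\X^\star\|_F\le\sqrt2\|\A(\widehat\X-\X^\star)\|_2\le2\sqrt2\|\boldsymbol\eta\|_2$.
\end{proof}

\section{Optimality of the measurement bound}

The lower bounds come from functions with a high peak, placed on modes where many sample points agree.

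\begin{lemma}[Peaks of low TT rank]\label{lem:peak}
Let $\lambda=\log_2k$. In each of the following cases there is a nonzero $f\in\LC_k(s)$ in $v$ variables with $f(1,\dots,1)^2\ge(q/3)\,\mu f^2$.
\begin{enumerate}
\item[(i)] $v=ks$, and $f$ has TT rank at most $3$.
\item[(ii)] $\lambda\le s/8$, $v=s+\lfloor\lambda+8\lambda^2/s\rfloor$, and $f$ has TT rank at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let the $S_t$ be disjoint consecutive intervals, and put $f=\sum_t(\prod_{i\in S_t}(1+x_i)-1)$. Then $f(1,\dots,1)=\mu f^2=k(2^s-1)\ge q/2$. Across any cut, $f$ is the sum of a function of the left variables, a function of the right variables, and at most one product.

For (ii), put $a=v-s\le2\lambda$. Choose the $S_t$ independently and uniformly among the $s$-element subsets of $[v]$, and let $f=\sum_t\prod_{i\in S_t}(1+x_i)$. This is a sum of $k$ rank-one terms, with $f(1,\dots,1)=q$ and $\mu f^2=\sum_{t,t'}2^{|S_t\cap S_{t'}|}$. For $t\ne t'$, count the common subsets of the two complements to get
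\[
\EE2^{|S_t\cap S_{t'}|}=2^{s-a}\,\EE2^{|S_t^c\cap S_{t'}^c|}\le2^{s-a}(1+a/v)^a\le2^{s-a+6\lambda^2/s}\le2^{s+1}/k .
\]
Some choice of the sets therefore has $\mu f^2\le3q$.
\end{proof}

\begin{theorem}[Necessary number of measurements]\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $ks\le\sqrt d$ and $s\le\log d$. Suppose that either
\[
r\ge3\ \text{ and }\ m\le cq\log d,\qquad\text{or}\qquad r\ge k\ \text{ and }\ m\le cq\rho\log d .
\]
Then, with probability at least $3/4$, some nonzero $\X\in\M_{r,s,k}$ satisfies $\|\A(\X)\|_2^2\ge2\|\X\|_F^2$.
\end{theorem}

\begin{proof}
Regard the sample as an $m\times d$ matrix of independent signs. If $q\le256$, then $2^m\le d^{1/4}$ for small $c$. With the required probability some column $i$ consists of ones, and we take $f=1+x_i$.

Let $q>256$ and $t=\lceil6m/q\rceil\le m$. It suffices to find a $t\times v$ submatrix of ones, with $v$ as in Lemma~\ref{lem:peak}. Indeed, place the variables of $f$ on its columns, preserving their order. This does not increase the TT rank, and
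\[
\frac1m\sum_\ell f(\xi_\ell)^2\ge\frac{tq}{3m}\,\mu f^2\ge2\,\mu f^2 .
\]

\paragraph{Disjoint components.}
Under the first hypothesis, $2^t\le d^{1/4}$. The number of columns whose first $t$ entries are ones is binomial with mean at least $d^{3/4}$. With probability at least $3/4$ it exceeds $\sqrt d\ge ks$, and Lemma~\ref{lem:peak}(i) applies. This also settles the second hypothesis when $\lambda>s/8$. In that case $\rho\lesssim1$, and $q>256$ forces $k\ge3$.

\paragraph{Overlapping components.}
Now assume the second hypothesis with $\lambda\le s/8$, and take $v\le2s$ from Lemma~\ref{lem:peak}(ii). Form $t$ disjoint groups of $\lfloor m/t\rfloor$ rows and $v$ disjoint groups of $\lfloor d/v\rfloor$ columns. Let $X$ count the submatrices of ones that use exactly one row or column from each group. Then
\[
\frac{\EE X^2}{(\EE X)^2}=\EE2^{\alpha\beta},
\]
where $\alpha\sim\mathrm{Bin}(t,p)$ and $\beta\sim\mathrm{Bin}(v,p')$ are independent, $p=1/\lfloor m/t\rfloor$ and $p'\le2v/d$. We claim that
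\[
t\log(1+2^vp)\le\tfrac14v\log d .
\]
For $t=1$ this holds because $d$ is large. For $t\ge2$ we have $t\le12m/q\le12c\rho\log d$ and $2^vp\le24\cdot2^{8\lambda^2/s}$. Since $\rho\,(1+\lambda^2/s)\lesssim s\le v$, the claim holds for small $c$.

By Jensen's inequality, $\EE2^{\alpha b}\le(\EE2^{\alpha v})^{b/v}\le d^{b/4}$ for $0\le b\le v$. Consequently
\[
\EE2^{\alpha\beta}\le\EE d^{\beta/4}\le\exp(2v^2d^{-3/4})\le4/3 .
\]
The second moment inequality gives $\mathbb P(X>0)\ge3/4$.
\end{proof}

Theorems~\ref{thm:rip} and~\ref{thm:lower} together give the threshold.

\begin{corollary}[Sharp order]\label{cor:sharp}
Let $d\ge d_0$, $ks\le\sqrt d$ and $s^2\log^2(2s)\le\log d$. Suppose that $r\ge k$, or that $r\ge3$ and $k\ge2^s$. Let $m_*$ be the least $m$ for which \eqref{eq:rip} holds on $\M_{r,s,k}$, with $\eps=1/2$, with probability at least $1/2$. Then, with absolute constants,
\[
m_*\asymp k2^s\Bigl(1+\frac{s^2}{s+\log^2k}\Bigr)\log d .
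\]
The same holds for $\LC_k(s)$.
\end{corollary}

\section{Conclusion}
The RIP for sparse low-order interactions needs a number of Walsh--Hadamard measurements that is logarithmic in the tensor order, with no restriction on the TT rank. In the range of Corollary~\ref{cor:sharp}, the dependence on $k$ and $s$ is also determined. A few components can overlap so heavily that their sum behaves like the indicator of one subcube, and this costs a factor $s$. Lemma~\ref{lem:fourth} shows that exponentially many components cannot do so.

Three points remain open. We do not know whether the term $s^2\log^2(2s)$ can be removed, and our bound need not improve on~\cite{bik} when $s$ is comparable to $d$. For $3\le r<k<2^s$, our upper and lower bounds differ by the factor $\rho\le s+1$, and we have not determined the threshold for $r<\min\{3,k\}$. Finally, we make no claim that the factor $\log^4(2/\eps)$ is needed; the bound of~\cite{shao} has only one logarithm of $1/\eps$.

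\end{document}
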